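# An $O(\log^{3/2} n)$-Approximation Algorithm for Minimum Area Grid Layout

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized $O(\log^{3/2} n)$-approximation algorithm for minimum area VLSI layout. In this problem we place the vertices of a graph of maximum degree four in the two-dimensional grid and join them by edge-disjoint wires, which may cross, so as to minimize the area of the enclosing rectangle. The same guarantee holds for the total wire length. The previous ratio was $O(\log^4 n)$, due to Even, Guha and Schieber, or $O(\log^3 n)$ with the separators of Arora, Rao and Vazirani. Our ratio is below $\log^2 n$, the factor that the divide and conquer framework for this problem loses even with optimal cuts. We reduce layout to a placement problem without wires. We solve that problem by local search on edge lengths plus a density penalty whose scale is gradually decreased.

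## 1 Introduction

An arrangement maps the vertices of a graph to a grid so that the edges are short. The main motivation is chip design, where the edges must also be routed. In this paper we study the problem with routing included, in the model of Thompson [22].

**Definition 1.1. (Minimum Area Layout)** *A layout of a graph $G=(V,E)$ of maximum degree at most four maps the vertices to distinct points of $\mathbb Z^2$, and the edges to edge-disjoint grid paths between their endpoints. No path passes through another vertex, and away from vertices two paths meet only by crossing at a right angle. The goal is to minimize the area, which is the number of grid points in the smallest enclosing axis-parallel rectangle.*

Leiserson [17] and Valiant [23] built layouts by recursive separation. Bhatt and Leighton [5] showed that if the best recursive decomposition (bifurcator) of an $n$-vertex graph has size $F$, then its area is between $\Omega(F^2)$ and $O(F^2\log^2 n)$. Leighton and Rao [16] derived an $O(\log^6 n)$-approximation, and Even, Guha and Schieber [9] improved it to $O(\log^4 n)$. Substituting the separators of Arora, Rao and Vazirani [2] is generally understood to give $O(\log^3 n)$.

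Better cuts cannot take this framework below $\log^2 n$. The mesh and the mesh of trees both have $F=\Theta(\sqrt n)$, but their areas are $\Theta(n)$ and $\Theta(n\log^2 n)$ [15].

The same obstacle appears in $d$-dimensional arrangement. Charikar, Makarychev and Makarychev [8] proved that recursive partitioning loses only the separator ratio $O(\sqrt{\log n})$ for linear arrangement with exponent $1/d$. Rotter and Vygen [20] then showed that passing from this linear problem to the grid loses a factor $\Theta(\log n)$, so the guarantee does not transfer. In both problems a hierarchy pays for a cut at each of $\log n$ scales, while a good solution in the plane need not.

**Our results.** Let $W$ be $n$ plus the minimum total length of the paths, over all injective placements in $\mathbb Z^2$ and all edge-disjoint routings. Then $W$ is at most three times the minimum area.

**Theorem 1.1.** *There is a randomized algorithm that, given an $n$-vertex graph of maximum degree at most four, finds in expected polynomial time a layout in a square of area $O(W\log^{3/2} n)$.*

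Thus the side of the layout loses only $O(\log^{3/4} n)$, which is less than the number of scales. The algorithm is as follows.

Given a graph with vertex weights:

1. Spread the weight over a square, keeping the edges short.
2. Recursively lay out the subgraphs that fall in congested regions.
3. Make room for these layouts by expanding the plane, and route the wires.

We repeat this, increasing the weights of vertices that went deep into the recursion, and output the best layout.

Step 1 minimizes edge lengths plus a smoothed density penalty, as analytic placers do in practice [12]. We show that at a point with no direction of negative curvature, reducing the smoothing costs little. This bound replaces the payment for cuts at every scale.

The proof uses several known ideas. The relaxation is an $\ell_2^2$ spreading metric [7, 10, 11]. Our feasible solution for it comes from the square root of a maximal function, a standard weight in analysis (see [21]). We use disjointly supported test functions as in [13], and build them from the zero sets of Chang, Naor and Ren [6] with the telescoping of [14]. The counting in Lemma 3.3 follows Beck and Fiala [4]. The expanding maps are the identity plus an optimal transport map, as in McCann [18], computed from an assignment problem as in [3].

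In Section 2 we introduce Spread Placement and reduce Minimum Area Layout to it. In Section 3 we give an algorithm for Spread Placement. In Section 4 we combine the two.

Throughout, $L=\lceil\log_2 n\rceil$, and we assume that $n$ exceeds a suitable constant. We write $x\lesssim y$ for $x=O(y)$. Balls $B(p,r)$ are closed, and $kB$ is the concentric ball with $k$ times the radius of $B$. We describe numerical steps in real arithmetic; polynomial precision suffices.

## 2 Spread Placement

For the analysis, fix a routing that attains $W$. Let $w_v$ be one plus half the total length of the paths at $v$, so that $w(V)=W$. The vertices and paths of an induced subgraph $G[U]$ occupy at most $w(U)$ grid points. The algorithm does not know $w$.

**Definition 2.1. (Spread Placement)** *Let $U\subseteq V$ carry positive integer weights $a_v$. A spread placement of cost $s$ is a family of independent random points $p(v)\in[0,1]^2$, $v\in U$, such that*
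$$\mathbb E\sum_{uv\in E(G[U])}|p(u)-p(v)|\le s,\qquad \sum_{v\in U}a_v\Pr[p(v)\in B]\le C_1\,a(U)\sqrt{\operatorname{area}(B)}$$
*for every measurable set $B$. Here $C_1$ is an absolute constant, fixed in Section 3.*

**Theorem 2.1.** *Let $\sqrt L\le\alpha\le n$. Suppose that for all $U$ and $a$ with $a(U)\le 2n$, we can compute a number $s\le\alpha\sqrt{w(U)}$ and sample a spread placement of cost $s$ in polynomial time. Then in expected polynomial time we can find a layout of $G$ in a square of area $O(\alpha^2W)$.*

### 2.1 Pictures

A *picture* of a graph assigns a point of the plane to each vertex. To each edge it assigns a *wire*, which is a random compact connected set containing both endpoints. The *load* at $p$ is the number of vertices in $B(p,1)$ plus the expected number of wires meeting $B(p,1)$.

A layout is *sparse* if, for every $\ell\le L$, every $\ell\times\ell$ window of grid points contains at most $4\ell$ vertices.

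**Lemma 2.1.** *Suppose that a picture of $G[U]$ has load $O(L)$ everywhere and lies in a square of side $S$, where $1\le S\le n^{O(1)}$. Given only the square and the vertex positions, we can find a sparse layout of side $O(LS)$ in expected polynomial time.*

*Proof.* Divide the square into closed unit cells, and assign each vertex to a cell containing it. The cells met by a wire contain a path of side-adjacent cells between its endpoints. Hence there is a fractional routing with $O(L)$ flow through each cell. Find one by linear programming, and choose a path for each edge independently [19]. By the Chernoff bound, with probability at least $1/2$ every cell has at most $q$ paths and at most $q$ vertices, where $L\le q=O(L)$. Repeat until this holds.

Replace each cell by a box of $6q\times6q$ grid points. Reserve its rows as follows, and its columns symmetrically.

- The first $q$ rows serve paths crossing a vertical cell boundary of even index, and the next $q$ serve those of odd index. A path gets the same row on both sides of the boundary.
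- Each vertex gets three consecutive rows. It sits where its middle row meets its middle column.
- Each path gets one spare row.

A path that ends at a vertex leaves it by one step in a direction of its own, and so reaches one of the four outer lines of that vertex. Thus inside a box each end of a path owns a row or a column. Follow these two lines to their intersection or, if they are parallel, join them by a spare line of the path.

A path bends only where both lines are reserved for it or for its endpoint, so we obtain a layout. The layout is sparse because a window meets at most four boxes, and the vertices of a box lie in different rows. ∎

A single box gives a sparse layout of side $O(n)$ for any $G[U]$. In particular $W=O(n^2)$.

Call a homeomorphism $f$ of the plane *expanding* if $|f(p)-f(p')|\ge|p-p'|$ for all $p,p'$. Then
$$B(f(p),r)\subseteq f(B(p,r)).\tag{1}$$
So applying an expanding map to a picture does not increase its maximum load.

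We build wires from the following pieces. Let $X$ be compact and connected, let $r\ge1$, and take a uniformly shifted square grid of spacing $r$. The *patch* $P(X,r)$ is the union of the boundaries of the closed grid cells that meet $X$. It has three immediate properties.

- **(P1)** It is connected, lies within $\sqrt2r$ of $X$, and passes within $r$ of every point of $X$. Its diameter is at least that of $X$.
- **(P2)** It meets every connected set that meets $X$ and has diameter greater than $\sqrt2r$.
- **(P3)** It meets a given unit ball with probability at most $4/r$.

### 2.2 Making Room

The next lemma opens space for squares near given points. The plane moves by only the square root of their total area.

**Lemma 2.2.** *Let $z_1,\dots,z_k\in\mathbb R^2$, let $\ell_i\ge1$, and put $A=\sum\ell_i^2$. In time polynomial in $A$ and the input size, we can find expanding maps $f_0,\dots,f_J$ with $J\le\log_4A$, and for each $i$ a round $j(i)\le J$ and an axis-parallel square $S_i$ of half-side $2^{j(i)}\ell_i\le\sqrt A$, such that:*

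1. *squares of the same round are disjoint;*
2. *the set $f_{j(i)}\circ\dots\circ f_0(B(z_i,1))$ contains the center of $S_i$ and a point outside $S_i$;*
3. *$\sum_j\sup_p|f_j(p)-p|\lesssim\sqrt A$.*

*Proof.* We describe round $0$. Round each $z_i$ to a nearest point $\tilde z_i\in\frac14\mathbb Z^2$. Take $Y=[0,q]^2$ for a large enough integer $q=O(\sqrt A)$. Assign disjoint sets $Y_i$ of $\lceil800\ell_i^2\rceil$ lattice points of $Y$ to the indices $i$, maximizing $\sum_i\sum_{y\in Y_i}\langle y,\tilde z_i\rangle$. Linear programming duality gives numbers $\theta_i$ such that, at every $y\in Y_i$, the maximum in
$$\psi(y)=\max_{i'}\big(\langle y,\tilde z_{i'}\rangle-\theta_{i'}\big)$$
is attained by $i'=i$. Put $\tau=1/(2q)$ and
$$y(p)=\arg\max_{y\in Y}\big(\langle p,y\rangle-\psi(y)-\tfrac\tau2|y|^2\big),\qquad f_0(p)=p+y(p).$$

The objective is strongly concave, so $y(p)$ is unique and continuous in $p$. Adding the optimality inequalities at $p$ and $p'$ gives $\langle y(p)-y(p'),p-p'\rangle\ge0$. Hence
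$$|f_0(p)-f_0(p')|^2\ge|p-p'|^2+|y(p)-y(p')|^2.\tag{2}$$
The map $f_0$ moves points by at most $\sqrt2q$, so it is onto by Brouwer's theorem. Thus it is expanding.

If $y\in Y_i$, then $y(\tilde z_i+\tau y)=y$. Indeed, the objective at $y'$ is at most $\theta_i+\tau\langle y,y'\rangle-\frac\tau2|y'|^2$. This bound is largest at $y'=y$, where it is an equality. Since $\tilde z_i+\tau y\in B(z_i,1)$, the set $f_0(B(z_i,1))$ contains the point $\hat y=f_0(\tilde z_i+\tau y)$. By (2), $|\hat y-\hat y'|\ge|y-y'|$ for all assigned points $y,y'$.

Process the indices in decreasing order of $\ell_i$. If possible, choose $y_i\in Y_i$ at distance more than $3\ell_{i'}$ from every $y_{i'}$ already chosen, and center $S_i$ at $\hat y_i$. These squares are disjoint. A square of half-side $\ell_i$ cannot hold $800\ell_i^2$ points at mutual distances at least one, which gives property 2.

At most $\sum(6\ell_i+1)^2\le49A$ lattice points are ever forbidden. An index fails only if all of $Y_i$ is forbidden, so the failed indices satisfy $\sum\ell_i^2\le49A/800<A/16$. Pass them to the next round with points $f_0(z_i)$ and half-sides $2\ell_i$. By (1), $f_0(B(z_i,1))$ contains the new unit ball. The value of $A$ drops by a factor of at least four in each round, and the remaining claims follow. ∎

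### 2.3 One Step of the Recursion

We first isolate the congested regions of a placement by a Whitney-type covering.

**Lemma 2.3.** *For every $\eta\in(0,1)$ there is a $K$ with the following property. Suppose we can sample a spread placement of $U$ of cost $s\ge\sqrt{L|U|}$, and let $b=Ks/L$. In expected polynomial time we can find discs $B_i=B(z_i,r_i)$ with $z_i\in[0,b]^2$ and $r_i\ge1$, and a partition of $U$ into possibly empty sets $U_i$, such that:*

*(a) Every point lies in $O(1)$ discs $10B_i$. If $2B_i$ meets $2B_j$, then $r_j\le2r_i$.*

*(b) Each edge between different parts $U_i,U_j$ has a chain: a set of indices $k$, including $i$ and $j$, whose discs $2B_k$ have a connected union. Each $k$ lies in $O(Lr_k)$ chains.*

*(c) If $r_i=1$, then $|U_i|=O(L)$.*

*(d) $\sum_{r_i>1}r_i^2=O(b^2)$ and $\sum_{r_i>1}a(U_i)\le\eta\,a(U)$.*

*The implied constants do not depend on $\eta$.*

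*Proof.* Sample the placement, scale it to $[0,b]^2$, and draw the edges as segments. Let $\nu$ be the sum of the length measures on the segments and of unit atoms at the vertices. Then
$$\mathbb E\,\nu(\mathbb R^2)\le bs+|U|\le2Lb^2/K.\tag{3}$$

Call $z\in\mathbb Z^2$ *good* if $\nu(B(z,R))\le40LR^2$ for every positive integer $R$. Let
$$r(p)=\max\big(1,\ \tfrac1{100}\operatorname{dist}(p,\text{good points})\big).$$
This function is $\frac1{100}$-Lipschitz. Comparing with the nearest good point gives
$$\nu(B(p,2r(p)))\lesssim L\,r(p)^2.\tag{4}$$

Choose a maximal set of centers $z_i\in\frac1{10}\mathbb Z^2\cap[0,b]^2$ such that the discs $B(z_i,r(z_i)/4)$ are disjoint, and put $r_i=r(z_i)$. By maximality and the Lipschitz bound, the $B_i$ cover the square. If $p\in10B_i$, then $|r(p)-r_i|\le r_i/10$. This and a comparison of areas give (a).

By (4) and averaging, there is an $r_i'\in[r_i,2r_i]$ such that $O(Lr_i)$ segments meet the circle of radius $r_i'$ about $z_i$. Let *region $i$* be $B(z_i,r_i')$ minus the earlier discs $B(z_j,r_j')$. Let $U_i$ be the set of vertices in region $i$. Property (c) follows from (4).

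The chain of an edge between different parts consists of the regions that its segment visits. If the segment visits region $k$, then it meets the boundary of that region. This boundary lies in $O(1)$ of the chosen circles, all of radius $O(r_k)$. This proves (b).

For (d), let $\Omega(\nu,c)$ be the set of points $p$ with $\nu(B(p,R))>cR^2$ for some real $R\ge1$. The Vitali covering lemma gives
$$\operatorname{area}\,\Omega(\nu,c)\lesssim\nu(\mathbb R^2)/c.$$
If $r_i>1$ and $p\in2B_i$, then the lattice point nearest to $p$ is not good. Hence $2B_i\subseteq\Omega(\nu,10L)$. So the first bound in (d) holds whenever $\nu(\mathbb R^2)\le Lb^2$.

Let $\nu_v$ be $\nu$ without the atom and the segments at $v$. The removed part gives mass at most $1+8R\le9R^2$ to a ball of radius $R\ge1$. So $p(v)\in\Omega(\nu,10L)$ implies $p(v)\in\Omega(\nu_v,L)$. The latter set is independent of $p(v)$ and is contained in $\Omega(\nu,L)$. With an independent copy $p'$ of the scaled placement, we get
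$$\mathbb E\sum_{r_i>1}a(U_i)\le\sum_va_v\Pr[p'(v)\in\Omega(\nu,L)]\lesssim a(U)\,\mathbb E\sqrt{\frac{\nu(\mathbb R^2)}{Lb^2}}\lesssim\frac{a(U)}{\sqrt K}.$$
For large $K$, Markov's inequality shows that $\nu(\mathbb R^2)\le Lb^2$ and the second bound in (d) hold together with probability at least $1/2$. We resample until they do. ∎

Call the nonempty sets $U_i$ with $r_i>1$ the *children* of $U$. By (d), there are $O(b^2)$ of them.

**Lemma 2.4.** *There is an absolute constant $C_0\ge2$ such that, given sparse layouts of the children, we can find in expected polynomial time a sparse layout of $G[U]$ with*
$$\operatorname{side}(U)^2\le C_0\Big(L^2+L^2b^2+\sum_{\text{children}}\operatorname{side}(U_i)^2\Big),$$
*provided that $b\le n^3$.*

*Proof.* We may assume $\operatorname{side}(U_i)=O(n)$, since a single box achieves this. So all sizes below are polynomial in $n$.

*Preparing the children.* By (b), $O(Lr_i)$ edges of $G[U]$ leave a child $U_i$. For each such edge, with endpoint $v\in U_i$, insert a new row into the child's layout just above the original row of $v$, stretching the vertical paths. Surround the result by concentric square rings of the grid, one for each leaving edge, all of half-side at least $Lr_i$. The *stub* of a leaving edge goes up from $v$ to its own row, follows that row to its own ring, and includes the whole ring.

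Each grid edge is now used at most five times, and the vertices are still sparse. A path or stub that meets a window either has an endpoint in it or uses a grid edge leaving it. So for $\ell\le L$, an $\ell\times\ell$ window meets $O(\ell)$ vertices, paths and stubs. The whole drawing fits in a square concentric with the rings, of half-side $L\ell_i$, where
$$1\le\ell_i\lesssim\operatorname{side}(U_i)/L+r_i.$$

*Placing the vertices.* Apply Lemma 2.2 to the points $z_i$ and numbers $\ell_i$ of the children. Put $F=f_J\circ\dots\circ f_0$, or let $F$ be the identity if there are no children. Scale the drawing of child $i$ by $2^{j(i)}/L$, center it in $S_i$, and apply the maps of all rounds after $j(i)$. For each disc with $r_i=1$, put all of $U_i$ at $F(z_i)$.

*The wires.* Edges inside a child are already drawn. An edge inside a part with $r_i=1$ is a single point. For an edge between different parts, take the union of the patches $P(F(4B_k),r_k)$ over its chain. At an endpoint in a child, add the image of the stub. At an endpoint in a part $U_i$ with $r_i=1$, add $F(4B_i)$.

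We check that this set is connected. Let $p\in2B_k\cap2B_{k'}$. By (P1), the patch of $k'$ has a point within $r_{k'}\le2r_k$ of $F(p)$. By (1), this point lies in $F(4B_k)$. The patch of $k'$ has diameter at least $8r_{k'}\ge4r_k$, so by (P2) it meets the patch of $k$.

By property 2 of Lemma 2.2, the connected set $F(B(z_i,1))\subseteq F(4B_i)$ meets the image of every ring of child $i$. These images have diameter at least $2r_i$, so they meet the patch of $i$ by (P2). When $r_i=1$, the set $F(4B_i)$ meets that patch for the same reason.

*The load.* By (1) and (P1), a patch of $k$ can meet $B(F(p),1)$ only if $p\in7B_k$. By (a), (b) and (P3), the patches contribute at most
$$\sum_{k:\,p\in7B_k}O(Lr_k)\cdot\frac4{r_k}=O(L).$$
The parts with $r_i=1$, with their edges and the added sets $F(4B_i)$, contribute $O(L)$ by (a) and (c).

In round $j$, a unit ball meets $O(1)$ of the disjoint squares $S_i$, and each contributes $O(1+L/2^j)$. Later maps do not increase this load. There are $O(L)$ rounds, so all the children together contribute $O(L)$.

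The picture lies in a square of side $O\big(1+b+(\sum\ell_i^2)^{1/2}\big)$. Lemma 2.1 and the first bound in (d) complete the proof. ∎

### 2.4 Choosing the Weights

*Proof of Theorem 2.1.* Set $\eta=1/(2C_0)$, which fixes $K$. Replace each cost $s$ by $\max(s,\sqrt{L|U|})$, which is still at most $\alpha\sqrt{w(U)}$. Then $b\le n^3$ for large $n$.

Fix weights $a$ with $a(V)\le2n$, and apply Lemmas 2.3 and 2.4 recursively, starting from $V$ at depth $0$. Let $\delta(v)$ be the greatest depth of a set containing $v$, and put $u_v=C_0^{\delta(v)}$. The sets at depth $j$ have total weight at most $\eta^ja(V)$. Hence
$$\sum_va_vu_v\le2a(V)\le4n.\tag{5}$$

For each set $U$ we have $L^2b^2\lesssim\alpha^2w(U)$. Unroll the recurrence of Lemma 2.4. Since $U$ has $O(b^2)$ children, their terms $L^2$ can be charged to the term $L^2b^2$ of $U$. At the root, $L^2\le\alpha^2W$. We obtain
$$\operatorname{side}(V)^2\lesssim\alpha^2\sum_UC_0^{\operatorname{depth}(U)}w(U)\lesssim\alpha^2\sum_vw_vu_v.\tag{6}$$

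We pass from $a$ to the unknown $w$ by multiplicative weights [1]. Start with $x_v=1$, and repeat the following $T=nL$ times. Run the recursion with $a_v=\lceil nx_v/x(V)\rceil$, and then multiply each $x_v$ by $1+u_v/(4n)$.

By (5), $u_v\le4n$, and each iteration multiplies $x(V)$ by at most $1+1/n$. Let $\bar u_v$ be the average of $u_v$ over the iterations. Since $1+y\ge2^y$ on $[0,1]$, at the end we have
$$2^{T\bar u_v/(4n)}\le x_v\le ne^{T/n}.$$
So $\bar u_v\le10$ for every $v$. By (6), the average area of the $T$ squares is $O(\alpha^2W)$. We output the smallest. ∎

## 3 Approximation Algorithm for Spread Placement

**Theorem 3.1.** *Given $U$ and positive integer weights with $a(U)\le2n$, we can compute a number $s\lesssim L^{3/4}\sqrt{w(U)}$ and sample a spread placement of cost $s$ in polynomial time.*

### 3.1 Relaxation

Replace each $v\in U$ by $a_v$ copies. Let $X$ be the set of all copies and $M=|X|=a(U)$. For each edge $uv$, join every copy $x$ of $u$ to every copy $y$ of $v$ with weight $c_{xy}=1/(a_ua_v)$. Sums involving $c_{xy}$ are over unordered pairs.

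A metric $d$ has *negative type* if $\sqrt d$ is Euclidean. Every $\ell_1$ metric has negative type. We minimize $\sum c_{xy}d(x,y)$ over metrics of negative type on $X$, subject to
$$\sum_{y\in S}d(x,y)\ge|S|^{3/2}\qquad\text{for all }x\in X,\ S\subseteq X\setminus\{x\}.\tag{7}$$
This is a semidefinite program, and a violated constraint can be found by sorting. The constraints imply $d(x,y)\ge1$ for $x\ne y$, and $|B(x,r)|\le r^2+1$.

The relaxation is cheap for every choice of weights, even weights unrelated to $w$.

**Lemma 3.1.** *The value of the relaxation is $O(\sqrt{M\,w(U)})$.*

*Proof.* Identify each $v\in U$ with its position in the routing that attains $W$, and put mass $a_v$ there. Let $Q(z,R)$ be the $\ell_\infty$ ball in $\mathbb Z^2$, and define
$$a^*(z)=\max_{R=0,1,\dots}\frac{a(Q(z,R))}{(2R+1)^2}.$$
By the Vitali covering lemma, the $i$-th largest value of $a^*$ is at most $9M/i$. So for every finite $N\subset\mathbb Z^2$,
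$$\sum_{z\in N}\sqrt{a^*(z)}\le6\sqrt{M|N|}.\tag{8}$$

For $j\in\mathbb Z$, let $\sigma_j(z)$ be the $\ell_\infty$ distance from $z$ to the set $\{a^*\le4^j\}$. For $\tau>0$, partition $\mathbb Z^2$ as follows. Cut the set $\{\tau\le\sigma_j<4\tau\}$ by a uniformly shifted grid of spacing $\tau$, and keep its complement as one more part. Define the $\ell_1$ pseudometrics
$$d_j(z,z')=\int_0^\infty\Pr[z,z'\text{ lie in different parts}]\,d\tau,\qquad d_*=\sum_{j\in\mathbb Z}2^jd_j.$$
Note that $z$ lies in the set being cut exactly when $\tau\in(\sigma_j(z)/4,\sigma_j(z)]$.

For adjacent $z,z'$ this gives $d_j(z,z')\le\frac54+\ln4<3$. Also $d_j(z,z')=0$ if $a^*\le4^j$ at both points. Therefore, for adjacent points,
$$d_*(z,z')\le6\sqrt{\max(a^*(z),a^*(z'))}.\tag{9}$$

Now let $\|z-z'\|_\infty=R\ge1$ and $A=a(Q(z,R))>0$. On $Q(z,R)$ we have $a^*\ge A/(25R^2)$. Choose $j$ with $4^j<A/(25R^2)\le4^{j+1}$, so that $\sigma_j(z)>R$. For each $\tau\in(\sigma_j(z)/4,\sigma_j(z)]$, the two points are separated with probability at least $R/\sigma_j(z)$. Hence
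$$d_*(z,z')\ge2^j\cdot\tfrac34R\ge\tfrac3{40}\sqrt A.\tag{10}$$

For distinct copies $x,y$ of vertices $u,v$, possibly with $u=v$, set
$$d(x,y)=20\big(d_*(u,v)+\sqrt{a_u}+\sqrt{a_v}\big).$$
This is an $\ell_1$ metric. Order the points of $S$ by the $\ell_\infty$ distance of their positions from $u$. By (10), or by the term $\sqrt{a_u}$ for copies of $u$, the $k$-th point has $d(x,y)\ge\frac32\sqrt k$. So (7) holds.

Sum (9) along the paths of $G[U]$. Every grid point has four grid edges, so (8) gives $\sum_{uv}d_*(u,v)\lesssim\sqrt{Mw(U)}$. The remaining terms total $O(\sum_v\sqrt{a_v})=O(\sqrt{M|U|})$. ∎

Let $d$ be an optimal solution. Put
$$Z=\sum c_{xy}d(x,y)+\sqrt M\lesssim\sqrt{Mw(U)},\qquad D(h)=\sum c_{xy}\frac{|h(x)-h(y)|^2}{d(x,y)},$$
where $h$ is a real or vector valued function on $X$.

### 3.2 Test Functions

The functions in this subsection are used only in the analysis. We need Theorem 1 of [6], which we state for negative type and the counting measure.

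**Theorem 3.2. (Chang, Naor and Ren [6])** *There are absolute constants $\beta,p_0>0$ and $\kappa>1$ with the following property. For every finite metric space of negative type and every $\tau>0$, there is a random nonempty subset $\mathcal Z$ such that whenever $d(x,y)\ge\tau$,*
$$\Pr\Big[x\in\mathcal Z\text{ and }d(y,\mathcal Z)\ge\frac{\beta\tau}{\sqrt{\gamma(y)}}\Big]\ge p_0,\qquad\text{where }\gamma(y)=1+\log\frac{|B(y,\kappa\beta\tau)|}{|B(y,\beta\tau)|}.$$

Let $k_0=\lceil\log_4M\rceil$.

**Lemma 3.2.** *For each $j=0,\dots,k_0$ there is a random family $\mathcal H_j$ of functions $X\to[0,O(1)]$, with disjoint supports of size $O(4^j)$, such that $\mathbb E\sum_{h\in\mathcal H_j}h(x)^2=1$ for every $x$. Moreover, the numbers $D_j=\mathbb E\sum_{h\in\mathcal H_j}D(h)$ satisfy*
$$\sum_j4^jD_j\lesssim LZ.$$

*Proof.* For $k=0,\dots,k_0$, apply Theorem 3.2 with $\tau=2^k$, and write $r=\beta2^k$. Let $F_k(x)$ be the maximum of $0$ and of
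$$r/4-\sqrt{\gamma(y)}\,d(x,y)\qquad\text{over all }y\text{ with }d(y,\mathcal Z)\ge r/\sqrt{\gamma(y)}.$$
This function takes values in $[0,r/4]$, vanishes on $\mathcal Z$, and equals $r/4$ at each such $y$. Regard the random variable $F_k(x)$ as a vector in $L_2$. Then $\|F_k(x)-F_k(y)\|\gtrsim2^k$ whenever $d(x,y)\ge2^k$.

We also have
$$\|F_k(x)-F_k(x')\|^2\le\Big(1+\log\frac{|B(x,(\kappa+1)r)|}{|B(x,r/2)|}\Big)\,d(x,x')^2.$$
This is clear if $d(x,x')\ge r/4$. Otherwise, every $y$ that contributes a positive value at $x$ or $x'$ lies within $r/2$ of $x$, so $\gamma(y)$ is at most the displayed factor. These factors telescope over $k$, and we get
$$\sum_k\|F_k(x)-F_k(x')\|^2\lesssim L\,d(x,x')^2.$$

Define $\Psi_j=\bigoplus_{k=j}^{k_0}2^{-(k+j)/2}F_k$. Then
$$\sum_j4^j\|\Psi_j(x)-\Psi_j(y)\|^2\lesssim L\,d(x,y)^2.\tag{11}$$
If $d(x,y)\ge2^k$ with $j\le k\le k_0$, then $\|\Psi_j(x)-\Psi_j(y)\|\gtrsim2^{(k-j)/2}$.

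Let $\psi:X\to\mathbb R^6$ consist of six independent standard Gaussian projections of $\Psi_j$, plus a uniform shift in $[0,1]^6$. For each unit lattice cube $Q$, let $h_Q(x)$ be the $\ell_\infty$ distance from $\psi(x)$ to the complement of $Q$. These functions have disjoint supports, and
$$\mathbb E\sum_Q(h_Q(x)-h_Q(y))^2\le12\,\|\Psi_j(x)-\Psi_j(y)\|^2.\tag{12}$$

Fix $x$, and group the other points by their distance from $x$. The bound on ball sizes and $M\le4^{k_0}$ give
$$\mathbb E\,\big|\{y:\|\psi(y)-\psi(x)\|_\infty\le1\}\big|\lesssim4^j+\sum_{k=j}^{k_0}4^k\,8^{-(k-j)}\lesssim4^j.$$
So for a suitable constant $C$, this count is at most $C4^j$ with probability at least $1/2$. Independently, with probability $2^{-6}$, the point $\psi(x)$ is at distance at least $1/4$ from the boundary of its cube.

Discard every $h_Q$ whose support is empty or has more than $C4^j$ points. The remaining functions still satisfy (12), and $N(x)^2:=\mathbb E\sum_Qh_Q(x)^2\ge2^{-11}$. Let $\mathcal H_j$ consist of the functions $h_Q/N$. In a Hilbert space,
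$$\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|\le\frac{2\|u-v\|}{\|u\|},$$
so this normalization changes (12) by only a constant factor. Multiply by $4^jc_{xy}/d(x,y)$, sum, and apply (11). ∎

### 3.3 Algorithm

Let $\mathbb T$ be the square torus of side $\sqrt M$. Let $H_t$ be the Gaussian density with covariance $tI$, periodized on $\mathbb T$. For positions $z\in(\mathbb R^2)^X$ define
$$I_t(z)=\int_{\mathbb T}\Big(\sum_xH_t(p-z_x)\Big)^2dp=\sum_{x,y}H_{2t}(z_x-z_y),$$
$$\Phi_t(z)=I_t(z)+\frac{D(z)}\lambda,\qquad\lambda=\frac{L^{3/2}Z}M.$$
The algorithm is given in Figure 1.

> **Figure 1: Algorithm for Spread Placement**
>
> 1. Solve the relaxation. Set $z:=0$ and $t:=M$.
> 2. **While** $t>1$:
>    - **While** the Hessian of $\Phi_t$ at $z$ has an eigenvalue below $-1/M$, move $z$ by a distance $cM^{-3}$ along a corresponding eigenvector. Choose the direction in which the first derivative is nonpositive. Here $c$ is a small constant.
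>    - Set $t:=t-M^{-2}$.
> 3. Independently for each $v\in U$, pick a uniformly random copy $x$ of $v$, and add a standard Gaussian vector to $z_x$.
> 4. Obtain $p(v)$ by applying $y\mapsto\frac2{\sqrt M}\operatorname{dist}(y,\sqrt M\,\mathbb Z)$ to each coordinate.

The next lemma bounds the cost of decreasing $t$.

**Lemma 3.3.** *Let $1\le t\le M$, and suppose that every eigenvalue of the Hessian of $\Phi_t$ at $z$ is at least $-1/M$. Then for every $j\le k_0$,*
$$-\frac{\partial\Phi_t(z)}{\partial t}\lesssim\frac{D_j}\lambda+\frac{16^jM}{t^3}+1.$$

*Proof.* Put
$$\Lambda_{xy}=-\Delta H_{2t}(z_x-z_y)=\int_{\mathbb T}\nabla H_t(p-z_x)\cdot\nabla H_t(p-z_y)\,dp,\qquad g_x=\sum_y\Lambda_{xy}.$$
By the heat equation, $-\partial_t\Phi_t=\sum_xg_x$.

For $f:X\to\mathbb R$, add the second derivatives of $\Phi_t$ in the directions $(f,0)$ and $(0,f)$. The result is
$$-\sum_{x,y}\Lambda_{xy}(f(x)-f(y))^2+\frac{4D(f)}\lambda,$$
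and by assumption it is at least $-2\|f\|_2^2/M$. Hence
$$\sum_xg_xf(x)^2\le f^{\mathsf T}\Lambda f+\frac{2D(f)}\lambda+\frac{\|f\|_2^2}M.\tag{13}$$
We will apply (13) to combinations of test functions for which $f^{\mathsf T}\Lambda f$ is very small.

*Step 1: a bound by local moments.* Let $r=\sqrt t$. Divide $\mathbb T$ into at most $4M/t$ equal square cells, of side between $r/2$ and $r$. Write $x\in P$ if $z_x$ falls in the cell $P$. In that case $z_x=o_P+ru_x$ on $\mathbb T$, where $o_P$ is the corner of $P$ and $u_x\in[0,1]^2$. For a multi-index $k\in\mathbb Z_{\ge0}^2$, let
$$\mu_{P,k}(f)=\sum_{x\in P}f(x)u_x^k.$$
We claim that
$$f^{\mathsf T}\Lambda f\lesssim t^{-2}\sum_P\sum_k4^{-|k|}\mu_{P,k}(f)^2.\tag{14}$$

Let $\varphi$ be the standard Gaussian density in the plane. For $p\in\mathbb R^2$, the function $u\mapsto\nabla\varphi(p-u)$ is entire. It is $O(e^{-|p|})$ on the complex polydisc $|u_1|,|u_2|\le4$. By Cauchy's estimate, its $k$-th Taylor coefficient is $O(4^{-|k|}e^{-|p|})$. Rescaling and periodizing, we get
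$$\Big|\sum_xf(x)\nabla H_t(p-z_x)\Big|\lesssim r^{-3}\sum_Pe_P(p)\sum_k4^{-|k|}|\mu_{P,k}(f)|,$$
where $e_P(p)$ is the sum of $e^{-|p-o|/r}$ over all lifts $o$ of $o_P$ to the plane. We have $\sum_Pe_P(p)=O(1)$ and $\int_{\mathbb T}e_P=O(r^2)$. Square, apply Cauchy–Schwarz, and integrate. This proves (14).

*Step 2: cancelling the low moments.* Fix an outcome of $\mathcal H_j$, and let $m=O(4^j)$ bound the support sizes. Put $s(h,P)=|\operatorname{supp}h\cap P|/m$. For a nonempty subfamily $\mathcal F\subseteq\mathcal H_j$, put
$$N_P=\sum_{h\in\mathcal F}s(h,P),\qquad q_P=\big\lfloor\sqrt{N_P/2}\big\rfloor.$$
Consider $f=\sum_{h\in\mathcal F}\xi_hh$, and require $\mu_{P,k}(f)=0$ whenever $|k|<q_P$. The number of equations is at most
$$\sum_Pq_P^2\le\tfrac12\sum_PN_P\le\tfrac12|\mathcal F|.$$
So there is a nonzero solution $\xi$.

By Cauchy–Schwarz, every moment of this $f$ satisfies
$$\mu_{P,k}(f)^2\lesssim m^2N_P\sum_h\xi_h^2\,s(h,P).$$
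Also $N_P\sum_{|k|\ge q_P}4^{-|k|}\lesssim N_P2^{-q_P}\lesssim(1+N_P)^{-2}$. By (14),
$$f^{\mathsf T}\Lambda f\lesssim\frac{m^2}{t^2}\sum_h\xi_h^2\sum_P\frac{s(h,P)}{(1+N_P)^2}.$$

The supports are disjoint, so $f^2=\sum\xi_h^2h^2$ and $D(f)\le2\sum\xi_h^2D(h)$. After substitution in (13), both sides are sums over $h$ with coefficients $\xi_h^2$. Therefore some $h\in\mathcal F$ satisfies
$$\sum_xg_xh(x)^2\le\frac{4D(h)}\lambda+\frac{\|h\|_2^2}M+O\Big(\frac{m^2}{t^2}\Big)\sum_P\frac{s(h,P)}{(1+N_P)^2}.\tag{15}$$

*Step 3: summing.* Start with $\mathcal F=\mathcal H_j$. Remove a function satisfying (15), and repeat until $\mathcal F$ is empty. Removing $h$ decreases $N_P$ by $s(h,P)$. So for each cell $P$, the terms $s(h,P)/(1+N_P)^2$ add up to at most $\int_0^\infty(1+N)^{-2}dN=1$. There are at most $4M/t$ cells, and hence
$$\sum_xg_x\sum_{h\in\mathcal H_j}h(x)^2\le\frac4\lambda\sum_hD(h)+\frac1M\sum_h\|h\|_2^2+O\Big(\frac{m^2M}{t^3}\Big).$$
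Take expectations over $\mathcal H_j$, using $\mathbb E\sum_hh(x)^2=1$. ∎

*Proof of Theorem 3.1.* Initially $\Phi_M(0)=M^2H_{2M}(0)=O(M)$. For $1\le t\le M$, the second derivative of $I_t$ in $t$ is $O(M^2)$, and so are its third derivatives in unit directions of $z$. The term $D$ is quadratic. So for small $c$, each move of $z$ decreases $\Phi_t$ by $\Omega(M^{-7})$.

When $t$ decreases, apply Lemma 3.3 with the largest $j$ such that $4^j\le\max(1,t/\sqrt L)$. A given $j$ is used on an interval of values of $t$ of length at most $4^{j+1}\sqrt L$, and $16^j\le1+t^2/L$. There are at most $M^3$ steps in $t$, each with a second-order error $O(M^{-2})$. By Lemma 3.2 and the choice of $\lambda$, the total increase of $\Phi$ is at most a constant times
$$M+\frac{\sqrt L}\lambda\sum_j4^jD_j+M\int_1^M\Big(\frac1{t^3}+\frac1{Lt}\Big)dt\lesssim M.$$

Since $\Phi\ge0$, the algorithm makes polynomially many moves. At the end $\Phi_1(z)=O(M)$, so $I_1(z)=O(M)$ and $D(z)\lesssim L^{3/2}Z$. By Cauchy–Schwarz,
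$$\sum c_{xy}|z_x-z_y|\le\sqrt{D(z)\,Z}\lesssim L^{3/4}Z.$$

The Gaussian vectors in step 3 add $O(\sum c_{xy})=O(Z)$ to the expected length. The map in step 4 is $2/\sqrt M$-Lipschitz. So the cost is at most
$$s=O(L^{3/4}Z/\sqrt M)\lesssim L^{3/4}\sqrt{w(U)}.$$

Finally, the preimage in $\mathbb T$ of a set $B\subseteq[0,1]^2$ has area $M\operatorname{area}(B)$. By Cauchy–Schwarz,
$$\sum_va_v\Pr[p(v)\in B]\le\sqrt{I_1(z)\cdot M\operatorname{area}(B)}\le C_1M\sqrt{\operatorname{area}(B)}$$
for an absolute constant $C_1$. ∎

## 4 Approximation Algorithm for Minimum Area Layout

*Proof of Theorem 1.1.* Theorem 3.1 supplies the hypothesis of Theorem 2.1 with $\alpha=\Theta(L^{3/4})$. We obtain a layout in a square of area $O(W\log^{3/2}n)$. ∎

**Corollary 4.1.** *For graphs of maximum degree at most four, both the minimum area and the minimum total wire length of a layout can be approximated within $O(\log^{3/2}n)$ in expected polynomial time.*

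*Proof.* A layout of area $A$ has at most $A$ vertices and wire length at most $2A$. So $W$ is at most three times the minimum area, and our layout has wire length $O(W\log^{3/2}n)$. For the second objective, set the isolated vertices aside. Then $n\le2|E|$, so $W$ is also at most three times the minimum wire length. ∎

**Remark 4.1.** The analog for layouts of the guarantee sought in [8] would be $O(\sqrt{\log n})$ for the side, that is, $O(\log n)$ for the area. We do not reach this bound. The reduction in Theorem 2.1 loses only a constant factor down to $\alpha=\sqrt L$, so the remaining loss is all in Section 3. It arises because the test functions at time $t$ have supports of size about $t/\sqrt L$ rather than $t$.
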